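# Recommending Many Paths: Who Follows, and at What Cost?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A navigation platform learns road conditions from the drivers it routes, and a driver may refuse a path that is suggested for the sake of learning. Li, Courcoubetis and Duan showed that hiding past reports makes the optimal recommendations incentive compatible. Their theorem concerns one fixed-cost path, one two-state Markov path, and users who believe that the system is in steady state. We extend it to any number of independent paths with arbitrary bounded cost processes, and we determine exactly how much efficiency is lost when users know more about their place in the arrival order.

Let $\beta$ be the discount factor, and let each user hold a belief $w$ about her arrival epoch, taken from a set $\mathcal W$. We prove that the price of anarchy of the best incentive compatible policy equals
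$$\sup_{w\in\mathcal W}\ \sup_{s\le t}\ \beta^{t-s}\,w_s/w_t .$$
In particular, the social optimum is attainable on every instance if and only if $w_{t+1}\ge\beta w_t$ throughout. The bound is achieved by a platform that plans as if it paid a surcharge for each report it keeps. We also show how to make a learned policy exactly incentive compatible without raising its average cost. Finally, we characterise the road networks on which the formula holds. On every other network the price of anarchy is infinite.

## I. Introduction

Mobile navigation platforms obtain much of their traffic information from their own users. When nobody drives on a road, the platform's knowledge of it becomes stale. A platform that cares about long-run travel cost should therefore send some drivers along paths that currently look inferior. These drivers pay for information that benefits others, and they are free to ignore the advice.

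Li, Courcoubetis and Duan [1] addressed this conflict with an *information restriction mechanism* (IRM), which shows each user the optimal recommendation and nothing else. Their main theorem [1, Theorem 9] says that following the recommendation is then a correlated equilibrium, so the price of anarchy (PoA) is 1. It is proved for two paths, one of which has a constant cost, and for users who assign the stationary distribution to the platform's state.

Two questions remain. First, does the theorem survive with more paths? A three-path version is asserted without proof in [1, Section VII]. The two-path argument compares the optimal policy with a policy that always takes the same path. With three paths, this shows only that a user prefers following *all* recommendations to ignoring all of them, and she may still reject one particular recommendation. Second, what can be achieved when users have some knowledge of their place in the arrival order, and differ in this knowledge? We answer both questions.

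Incentives for exploration have mostly been studied for users who know their arrival epochs and for alternatives whose quality does not change (e.g., [2], [3]). Kremer, Mansour and Perry [2] observed that, with two alternatives, a uniformly random arrival order aligns the users with the planner. Bahar et al. [4] obtain asymptotically optimal mechanisms for several alternatives with fixed rewards, including under uniform arrival.

The closest recent work is by Ramalingam, Bastani and Roth [5], whose model of user-specific arrival beliefs we adopt. They show that weighted swap-regret guarantees yield an *approximate* equilibrium when rewards are believed to drift slowly and every alternative has a chance of being best. They need no common prior. We assume known, independent path laws. In return we obtain an exact equilibrium with no drift condition, a comparison with the optimal policy, and a matching lower bound.

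Another line of work adds congestion to routing with learning [6], [7]. For example, [6] obtains $PoA\le 1/(1-\beta/2)$ on parallel paths whose latencies respond to traffic. As in [1], our road conditions are exogenous, so those models are not covered here. Persuasion of users who see a lagged history is studied in [8]. Simulated histories are used in [9] to persuade agents to explore. We simulate a single path, and do so to construct a competitor to the optimal policy.

The paper makes the following contributions.

- **Any number of paths.** We prove the theorem of [1] for all numbers of independent hidden Markov paths (Corollary 8). It remains true when the platform publishes an old copy of its entire belief state, provided the age of that copy is suitably uncertain.
- **The exact PoA.** For arbitrary independent cost processes and every set of arrival beliefs, we determine the PoA of the best incentive compatible policy (Theorem 7). One mechanism serves all the beliefs at once, and it depends on them through a single number.
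- **Learning platforms.** With $n$ paths, any policy becomes exactly incentive compatible for a given belief after at most $n$ repairs. Each repair lowers the cost averaged under that belief (Proposition 10).
- **General networks.** The formula holds when each edge lies on at most one route or on all routes. Otherwise the PoA is infinite (Theorem 11).

Section II sets up the model, and Section III studies optimal routing with a surcharge on reports. Section IV gives lower bounds on the PoA, and Section V proves the main theorem. Sections VI and VII treat learning platforms and general networks. Section VIII closes the paper.

## II. System Model and Problem Formulation

### A. Network Model

There are $n\ge2$ parallel paths. One user travels in each epoch $t=1,\dots,T$, where $T\le\infty$. The discount factor is $\beta\in(0,1]$, with $\beta<1$ if $T=\infty$.

Path $a$ is described by a random sequence $Z^a=(C^a_t,Y^a_t)_t$. A user who takes it in epoch $t$ pays $C^a_t\in[0,\bar c]$ and sends the report $Y^a_t$, which lies in a finite set. The bound $\bar c$ may depend on the instance. Routing decisions do not affect these sequences.

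**Assumption 1.** *The sequences $Z^1,\dots,Z^n$ are independent, and their laws are common knowledge.*

No assumption is made about dependence over time within a path.

We refer to the following special case, studied in [1], as the *basic model*. It has $n=2$ and $T=\infty$. Path 2 has constant cost $c_M>0$. Path 1 has a hidden state, high or low, which is initially high with probability $x$ and persists between epochs with probability $q\in[1/2,1)$. Its cost is $c\ge c_M$ with probability $p\ge 1/2$ in the high state and $1-p$ in the low state, and is 0 otherwise. Reports equal costs.

### B. Platform Information Model

In epoch $t$ the platform chooses a path $A_t$ and a flag $R_t\in\{0,1\}$. It stores the resulting report if $R_t=1$ and discards it unread if $R_t=0$. The history $H_t$ lists the decisions and stored reports before epoch $t$.

A deterministic policy maps histories to decisions. A general policy draws a deterministic policy at random, independently of the paths. When users follow a policy $\pi$, the social cost is
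$$V(\pi)=E\sum_t\beta^{t-1}C_t^{A_t}.$$
Write $V^*=\inf_\pi V(\pi)$. The option of discarding does not change $V^*$, because a policy can ignore what it stores.

### C. User Information Model

A user knows the policy but need not know her epoch. Her *belief* is a probability distribution $w=(w_t)$ on the epochs. She regards her epoch as independent of the paths and of the platform's randomisation. If all other users follow, her expected gain from taking $b$ whenever she is told $a$ is
$$G^{ab}_w(\pi)=\sum_t w_t\,E\big[\mathbf 1\{A_t=a\}(C^a_t-C^b_t)\big].\tag{1}$$
The policy is *incentive compatible* (IC) for $w$ if $G_w^{ab}(\pi)\le0$ for all $a,b$. When this holds for every user's belief, following the recommendations is a correlated equilibrium in the sense used in [1]. The *myopic* policy, which minimises $E[C^a_t\mid H_t]$ in each epoch, is IC for every belief.

A user may also see a signal generated from her epoch $t$ and the history $H_t$. If the observed signal has likelihood $\ell_t(H_t)$, Bayes' rule replaces $w_t$ by $W_t=w_t\ell_t(H_t)$. We therefore call $W=(W_t)$ a *weight process* if each $W_t\ge0$ is a function of $H_t$ and $\sum_tE[W_t]<\infty$. We define $G^{ab}_W$ as in (1), with $W_t$ inside the expectation in place of $w_t$.

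Suppose the platform knows only that all beliefs lie in a nonempty set $\mathcal W$. Define
$$PoA(\mathcal W)=\sup\ \frac{\inf\{V(\pi):\pi\text{ is IC for every }w\in\mathcal W\}}{V^*},\tag{2}$$
where the supremum is over instances with $V^*>0$, for fixed $n$, $T$ and $\beta$. As in [1], this measures the equilibrium in which users follow. If all users hold the same belief, any equilibrium of a payment-free messaging scheme induces an IC policy, obtained by recommending the path the user would have chosen. Lower bounds for a single belief thus apply to all such schemes.

Let $\kappa(w)$ be the smallest $\kappa\ge1$ such that
$$\beta^{t-s}w_s\le\kappa\,w_t\qquad\text{for all }s\le t,\tag{3}$$
and put $\kappa(w)=\infty$ if there is none. Then $\kappa(w)=1$ exactly when $w_{t+1}\ge\beta w_t$ for all $t<T$. This includes the uniform belief on a finite horizon. It also includes $w_t\propto\beta^{|t-t_0|}$, the belief of a user who knows her position up to an error of order $1/(1-\beta)$. On a finite horizon, any belief with full support has $\kappa(w)\le\max_tw_t/\min_tw_t$.

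## III. The Optimal Platform with a Surcharge on Reports

Fix $\kappa\in[1,\infty)$. Consider a platform that multiplies the cost of a trip by $\kappa$ whenever it stores the report:
$$V_\kappa(\pi)=E\sum_t\beta^{t-1}\kappa^{R_t}C^{A_t}_t .$$
The surcharge is internal accounting, and no money changes hands. A deterministic policy that minimises $V_\kappa$ over all policies is called *$\kappa$-optimal*. For $\kappa=1$ these are the deterministic socially optimal policies. For hidden Markov paths, minimising $V_\kappa$ is a partially observable Markov decision problem on the usual belief space, with $2n$ actions in place of $n$.

**Proposition 2.** *A $\kappa$-optimal policy exists, and every such policy $\pi$ satisfies $V(\pi)\le\kappa V^*$.*

*Proof.* The deterministic policies form a product of finite sets, which is compact. The expected charge in each epoch depends on finitely many coordinates, and the series defining $V_\kappa$ converges uniformly. Hence $V_\kappa$ is continuous and attains its minimum. Randomising cannot lower this minimum. Finally, $V(\pi)\le V_\kappa(\pi)\le V_\kappa(\pi')\le\kappa V(\pi')$ for every policy $\pi'$. ∎

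A trip whose report is discarded is always myopically best.

**Proposition 3.** *Under a $\kappa$-optimal policy, almost surely on $\{A_t=a,\ R_t=0\}$ we have $E[C_t^a\mid H_t]\le E[C_t^b\mid H_t]$ for every $b$.*

*Proof.* Suppose this fails at a history of positive probability. At that history, recommend $b$, discard the report, and continue as though $a$ had been recommended. No other decision changes, so $V_\kappa$ strictly decreases. This contradicts optimality. ∎

The next proposition is the main step. From any history onward, the trips assigned to one path are together no more expensive, surcharge included, than the same trips would be on another path. We cannot prove this by simply rerouting those trips, because the platform would lose their reports and its later decisions would change. We preserve the distribution of these decisions by simulating the lost reports.

**Proposition 4.** *Let $\pi$ be $\kappa$-optimal, let $a\ne b$, and put*
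$$D_t=\mathbf 1\{A_t=a\}\big(\kappa^{R_t}C^a_t-C^b_t\big).$$
*For every epoch $s$, almost surely*
$$E\Big[\sum_{t\ge s}\beta^{t-1}D_t\ \Big|\ H_s\Big]\le0.\tag{4}$$

*Proof.* Fix $h$ with $\Pr[H_s=h]>0$. Let $F_j$ be the event that the reports of path $j$ take the values recorded in $h$, at the epochs in which $h$ stores a report of that path. Since $\pi$ is deterministic, $\{H_s=h\}=\bigcap_jF_j$. Each $F_j$ depends only on $Z^j$. Therefore, given $H_s=h$, the paths are still independent, and $Z^j$ has its law conditioned on $F_j$.

Draw $\tilde Z^a$ from the law of $Z^a$ conditioned on $F_a$, independently of all the real paths. Write $Z^{-a}=(Z^j)_{j\ne a}$. Define a policy $\pi'$ that agrees with $\pi$ before epoch $s$, and also afterwards if $H_s\ne h$. If $H_s=h$, it continues to run $\pi$ internally on the paths $(\tilde Z^a,Z^{-a})$. Let $(\tilde A_t,\tilde R_t)$ be the internal decision in epoch $t\ge s$.

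- If $\tilde A_t\ne a$, then $\pi'$ carries out this decision.
- If $\tilde A_t=a$, then $\pi'$ recommends $b$ and discards the real report. It gives the internal run $\tilde Y^a_t$ if $\tilde R_t=1$.

This is a valid policy, since the internal run uses only stored reports and the independent draw $\tilde Z^a$.

Given $H_s=h$, the pair $(\tilde Z^a,Z^{-a})$ has the same law as $(Z^a,Z^{-a})$. Hence
$$\big((\tilde A_t,\tilde R_t)_{t\ge s},Z^{-a}\big)\quad\text{and}\quad\big((A_t,R_t)_{t\ge s},Z^{-a}\big)$$
have the same conditional law, where $(A_t,R_t)$ are the decisions of $\pi$ on the real paths. On $\{H_s=h\}$, the charge of $\pi'$ in epoch $t\ge s$ is
$$\mathbf 1\{\tilde A_t\ne a\}\,\kappa^{\tilde R_t}C_t^{\tilde A_t}+\mathbf 1\{\tilde A_t=a\}\,C^b_t .$$
It depends only on the internal decision and $Z^{-a}$, so its conditional expectation is unchanged when the tildes are removed. Subtracting it from the charge of $\pi$ gives
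$$V_\kappa(\pi)-V_\kappa(\pi')=E\Big[\mathbf 1\{H_s=h\}\sum_{t\ge s}\beta^{t-1}D_t\Big].$$
The left side is at most 0 by optimality. ∎

## IV. Informed Users and Lower Bounds on the PoA

A user who thinks she is probably early values exploration less than the platform does. The number $\kappa(w)$ measures the largest such disagreement between two epochs, and no policy can overcome it.

**Proposition 5.** *For every $n\ge2$ and every belief $w$, we have $PoA(\{w\})\ge\kappa(w)$. One stochastic path suffices.*

*Sketch of Proof:* Choose epochs $s<t$ that nearly determine $\kappa(w)$. Let a trip in epoch $s$ reveal information that is useful only in epoch $t$, and make that trip just too expensive for a user with belief $w$. Appendix A gives the full proof.

The condition $w_{t+1}\ge\beta w_t$ is also sharp for geometric beliefs inside the basic model, where the loss can be computed exactly.

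**Proposition 6.** *Let $w_t=(1-\alpha)\alpha^{t-1}$ with $0<\alpha<\beta$. If the supremum in (2) is restricted to the basic model, then*
$$PoA(\{w\})=\frac{1-\alpha}{1-\beta}.$$

Appendix B contains the proof. As $\alpha$ increases from 0 to $\beta$, this value moves from the myopic PoA of $1/(1-\beta)$ found in [1] to the value 1 of their mechanism.

## V. Information Restriction Mechanism with Optimal PoA

**Definition 1** ($\kappa$-IRM). *The platform runs a $\kappa$-optimal policy and shows each user only her recommended path.*

For $\kappa=1$ this is the IRM of [1].

**Theorem 7.** *Let Assumption 1 hold, with any number $n\ge2$ of paths.*

*(i) The policy $\pi$ of $\kappa$-IRM has social cost at most $\kappa V^*$. It satisfies $G^{ab}_W(\pi)\le0$ for all $a,b$ and every weight process $W$ such that*
$$\beta^{t-s}W_s\le\kappa W_t\quad\text{almost surely, for all }s\le t.\tag{5}$$
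*In particular, it is IC simultaneously for all beliefs with $\kappa(w)\le\kappa$.*

*(ii) For every nonempty set $\mathcal W$ of beliefs,*
$$PoA(\mathcal W)=\sup_{w\in\mathcal W}\kappa(w).$$

*(iii) $PoA(\mathcal W)=1$ if and only if $w_{t+1}\ge\beta w_t$ for all $w\in\mathcal W$ and $t<T$. In that case every socially optimal policy is IC for every $w\in\mathcal W$.*

*Proof.* (i) The cost bound is Proposition 2. Fix $a\ne b$, and write $m^j_t=E[C^j_t\mid H_t]\ge0$. Define
$$r_t=\frac{W_t}{\beta^{t-1}},\qquad\rho_t=\frac1\kappa\max_{s\le t}r_s,\qquad\rho_0=0.$$
Then $\rho_t$ is a function of $H_t$ and is nondecreasing in $t$. Condition (5) says that $r_s\le\kappa r_t$ for $s\le t$, so
$$\rho_t\le r_t\le\kappa\rho_t.\tag{6}$$

With $D_t$ as in Proposition 4, we claim that
$$r_t\,\mathbf 1\{A_t=a\}(m^a_t-m^b_t)\le\rho_t\,E[D_t\mid H_t].\tag{7}$$
Both $A_t$ and $R_t$ are functions of $H_t$, so there are three cases.

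- If $A_t\ne a$, both sides vanish.
- If $A_t=a$ and $R_t=1$, then (6) gives $r_tm_t^a-r_tm^b_t\le\kappa\rho_tm^a_t-\rho_tm^b_t$.
- If $A_t=a$ and $R_t=0$, then $m^a_t-m^b_t\le0$ by Proposition 3. Since $r_t\ge\rho_t$, we get $r_t(m^a_t-m^b_t)\le\rho_t(m^a_t-m^b_t)$.

This proves (7). Multiply it by $\beta^{t-1}$, take expectations and sum over $t$. Writing $\rho_t=\sum_{s\le t}(\rho_s-\rho_{s-1})$, we obtain
$$
\begin{aligned}
G^{ab}_W(\pi)&\le\sum_t\beta^{t-1}E[\rho_tD_t]\\
&=\sum_sE\Big[(\rho_s-\rho_{s-1})\,E\Big[\sum_{t\ge s}\beta^{t-1}D_t\ \Big|\ H_s\Big]\Big]\le0 .
\end{aligned}
$$
The last inequality uses (4) and $\rho_s\ge\rho_{s-1}$. The sums may be interchanged because $|D_t|\le\kappa\bar c$ and $\sum_t\beta^{t-1}E[\rho_t]\le\sum_tE[W_t]<\infty$.

(ii) Let $\kappa=\sup_{w\in\mathcal W}\kappa(w)$. If $\kappa$ is finite, part (i) gives $PoA(\mathcal W)\le\kappa$. Conversely, Proposition 5 gives $PoA(\mathcal W)\ge PoA(\{w\})\ge\kappa(w)$ for each $w\in\mathcal W$.

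(iii) The equivalence follows from (ii). Part (i) with $\kappa=1$ covers every deterministic optimal policy. A randomised optimal policy almost surely draws a deterministic optimal one, and (1) is linear in this draw. ∎

We now return to the steady-state setting of [1]. Let $T=\infty$, and let the paths be independent finite hidden Markov models. Thus each path has its own finite Markov chain, and its cost and report are drawn according to the current state. The platform's belief state $x_t$ lists the posterior distributions of the $n$ current states. Let $\pi_{opt}$ be a stationary deterministic policy that stores all reports and is optimal from every initial belief state. Under $\pi_{opt}$ the sequence $(x_t)$ is a Markov chain.

**Corollary 8.** *Suppose users regard $(x_t)$ as stationary, with any invariant distribution $\mu$.*

*(i) Under IRM, following $\pi_{opt}$ is a correlated equilibrium.*

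*(ii) This remains true if the user in epoch $t$ is also shown $x_{t-N}$, where the age $N\ge0$ is hidden from her, is independent of the system, and satisfies $\Pr[N=d+1]\ge\beta\Pr[N=d]$ for all $d\ge0$.*

*Proof.* Index the stationary chain by all integers, and let $X=x_{t-N}$. Each $x_{t-d}$ has law $\mu$, so $X$ is independent of $N$. Given $X=x$ and $N=d$, the current belief state is distributed as in epoch $d+1$ of a system started from $x$. The current belief state determines both the recommendation and the expected path costs.

Hence the user's gain given $X=x$ equals (1) for the system started from $x$, with belief $w_k=\Pr[N=k-1]$. This system satisfies Assumption 1, and $\kappa(w)=1$. Theorem 7 gives (ii). Part (i) follows by taking $\Pr[N=d]=(1-\beta)\beta^d$ and averaging over $X$. ∎

In the basic model, part (i) is the main theorem of [1]. With two stochastic paths and one deterministic path, it proves the assertion in [1, Section VII]. Part (ii) shows that complete secrecy is unnecessary. For $\beta=0.9$, the disclosed belief state can have a mean age of nine epochs.

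For beliefs with $\kappa(w)>1$, the optimal policy still has an approximate guarantee.

**Corollary 9.** *If $\beta<1$, every socially optimal policy $\pi$ and every belief $w$ satisfy*
$$G^{ab}_w(\pi)\le\frac{\bar c}{1-\beta}\sum_{t<T}(\beta w_t-w_{t+1})^+ .$$
*For a belief that is uniform on $L$ consecutive epochs, the right side is at most $\beta\bar c/((1-\beta)L)$.*

*Proof.* As before, we may take $\pi$ deterministic and $a\ne b$. Put $\Phi_s=\sum_{t\ge s}\beta^{t-s}E[D_t]$, with $\kappa=1$. By Proposition 4 and the bound on costs, $-\bar c/(1-\beta)\le\Phi_s\le0$. With $w_0=0$ we have $w_t=\sum_{s\le t}(w_s-\beta w_{s-1})\beta^{t-s}$. Hence $G_w^{ab}(\pi)=\sum_s(w_s-\beta w_{s-1})\Phi_s$, and only terms with a negative coefficient can be positive. ∎

## VI. Reinforcement Learning Platform

A practical platform may use a learned policy that is not optimal. The experiments in [1] show that Q-learning on the last $K$ observations can then fail to be IC. If the platform can simulate the paths, the construction in Proposition 4 repairs such a policy. Write $J_w(\pi)=\sum_tw_tE[C_t^{A_t}]$.

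Fix a policy $\pi$ and a belief $w$. For a set $S$ of paths, run $\pi$ internally with each path in $S$ replaced by an independent simulated copy. Let $L_t$ be the internal choice, and define
$$M_S(\ell,j)=\sum_tw_t\,E\big[\mathbf 1\{L_t=\ell\}\,C^j_t\big],$$
where $C^j_t$ is the real cost of path $j$.

Let $f$ map paths to paths, with $f(\ell)=\ell$ for $\ell\notin S$. The policy $\pi_{S,f}$ recommends $f(L_t)$ and discards the real report whenever $L_t\in S$. The internal run does not depend on $f$, so
$$J_w(\pi_{S,f})=\sum_\ell M_S(\ell,f(\ell)).$$
This is minimised by the map $f_S$ that sends each $\ell\in S$ to a minimiser of $M_S(\ell,\cdot)$. Write $\pi_S=\pi_{S,f_S}$, so that $\pi_\emptyset=\pi$.

**Proposition 10.** *Start from $S=\emptyset$. While $G^{ab}_w(\pi_S)>0$ for some $a,b$, add $a$ to $S$. This procedure stops after at most $n$ steps. The final policy is IC for $w$ and satisfies $J_w(\pi_S)\le J_w(\pi)$.*

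*Proof.* We have
$$G^{ab}_w(\pi_S)=\sum_{\ell:\,f_S(\ell)=a}\big(M_S(\ell,a)-M_S(\ell,b)\big).$$
The terms with $\ell\in S$ are nonpositive by the choice of $f_S$. The only other possible term has $\ell=a\notin S$. A positive gain therefore forces $a\notin S$, and each step enlarges $S$.

Let $S'=S\cup\{a\}$. Replacing $Z^a$ by an independent copy preserves the joint law of the internal choices and $Z^{-a}$. Hence $M_{S'}(\ell,j)=M_S(\ell,j)$ for $j\ne a$. Obtain $f'$ from $f_S$ by replacing every value $a$ with $b$. Then $f'$ fixes all paths outside $S'$ and never takes the value $a$. Consequently
$$J_w(\pi_{S'})\le J_w(\pi_{S',f'})=J_w(\pi_S)-G_w^{ab}(\pi_S),$$
so each step lowers the cost. ∎

Suppose the paths are finite hidden Markov models and $\pi$ is a fixed function of its last $K$ decisions and reports. The real states, simulated states and internal memory then form a finite Markov chain, so all the relevant long-run averages exist. The proof applies unchanged with these averages in place of the $w$-weighted sums. Thus, for every $K$, a converged Q-learning policy can be made exactly IC in steady state without increasing its average cost. Because the policy is modified, this does not settle the conjecture in [1] about unmodified Q-learning.

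## VII. Extension to General Road Networks

Consider a finite directed or undirected graph with a source and a destination. A *route* is a simple path between them. The edges carry independent cost and report sequences as in Section II. A user pays the sum of the costs on her route and reports on each of its edges. Define $PoA(\mathcal W)$ by (2), with the supremum over instances on the given graph.

Call the network *essentially parallel* if every edge lies on at most one route or on all routes.

**Theorem 11.** *Suppose the network has at least two routes, and some $w\in\mathcal W$ has $w_s>0$ for an epoch $s<T$. Then*
$$PoA(\mathcal W)=\begin{cases}\sup_{w\in\mathcal W}\kappa(w)&\text{if the network is essentially parallel,}\\ \infty&\text{otherwise.}\end{cases}$$

*Sketch of Proof:* If two routes share an avoidable edge, we can make one of them suitable only for exploring that edge and the other only for exploiting it. A recommendation of the first route then tells the user that she is exploring. The full proof is in Appendix C.

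The second case already occurs with three routes: an edge followed by two parallel edges, together with a direct edge from source to destination. These routes can be viewed as three correlated paths. Independence therefore cannot be dropped from Theorem 7 when $n=3$.

## VIII. Conclusion

Information restriction implements the social optimum for any number of independent paths, provided users' arrival beliefs decay no faster than the platform discounts. For other beliefs, the best worst-case efficiency ratio is exactly $\sup_w\kappa(w)$. When it is finite, a surcharge on stored reports attains it. These guarantees extend precisely to the essentially parallel networks. The proofs use commonly known path laws and exogenous road conditions, and we leave open the corresponding formula under congestion.

## Appendix A: Proof of Proposition 5

The claim is trivial if $\kappa(w)=1$. Otherwise fix $1\le k<\kappa(w)$. By (3), there are epochs $s<t$ with $\beta^{t-s}w_s>kw_t$. Put $\delta=\beta^{t-s}/k$, so that $w_s\delta>w_t$.

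Path 1 is *bad* with probability $\varepsilon\in(0,1)$ and *good* otherwise. Reports equal costs. All costs are zero outside epochs $s$ and $t$, where they are as follows.

| Epoch | Path 1, good | Path 1, bad | Every other path |
|---|---|---|---|
| $s$ | $\delta$ | $2\delta$ | $0$ |
| $t$ | $0$ | $1/\varepsilon$ | $1$ |

One policy takes path 1 in epoch $s$, and takes it again in epoch $t$ exactly when it is good. Hence
$$V^*\le\beta^{s-1}\delta(1+\varepsilon)+\beta^{t-1}\varepsilon=\beta^{t-1}\Big(\frac{1+\varepsilon}k+\varepsilon\Big).$$
Also $V^*>0$, since every path costs at least 1 in epoch $t$ when path 1 is bad.

Now let $\pi$ be IC for $w$, and let $F=\{A_s=1\}$. Epoch $s$ contributes at least $w_s\delta\Pr[F]$ to $G_w^{12}(\pi)$. On $F$, epoch $t$ contributes at least $-w_t\Pr[F]$.

Outside $F$, no report received before epoch $t$ depends on the type of path 1. The event $F^c\cap\{A_t=1\}$ is thus determined by the platform's randomisation alone. Since $E[C^1_t]=1=C_t^2$, it contributes zero. Therefore
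$$0\ge G^{12}_w(\pi)\ge(w_s\delta-w_t)\Pr[F],$$
which forces $\Pr[F]=0$.

The choice in epoch $t$ is then independent of the type, and every path has mean cost 1 in that epoch. So $V(\pi)=\beta^{t-1}$, and
$$PoA(\{w\})\ge\Big(\frac{1+\varepsilon}k+\varepsilon\Big)^{-1}.$$
Let $\varepsilon\to0$ and then $k\to\kappa(w)$. ∎

## Appendix B: Proof of Proposition 6

*Upper bound.* Take a deterministic optimal policy $\pi$. Reports from path 2 are constant, so we may assume they are discarded. Proposition 3 then gives $G_w^{21}(\pi)\le0$. Since $\alpha<\beta$ and costs are nonnegative,
$$G_w^{12}(\pi)=\sum_tw_tE[C^{A_t}_t]-c_M\le(1-\alpha)V^*-c_M .$$
If $(1-\alpha)V^*\le c_M$, the optimal policy is IC. Otherwise we use the myopic policy. It is IC and costs at most
$$\frac{c_M}{1-\beta}<\frac{1-\alpha}{1-\beta}\,V^*.$$

*Lower bound.* We adapt the instance used in [1] for the myopic platform. Take
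$$p=1,\qquad c_M=1,\qquad 0<x<\tfrac12,\qquad c=\frac{1+x}{(1-\alpha)x}.$$
The state is high in epoch $t$ with probability $\frac12-(\frac12-x)(2q-1)^{t-1}\ge x$.

For any policy, let $\theta\le\infty$ be the first epoch in which it recommends path 1. Nothing is learned before $\theta$, so $\theta$ is independent of the Markov chain. Given $\theta=t$, the expected cost of path 1 in epoch $t$ is at least $xc$. In every later epoch $u$ we have $C^1_u-C^2_u\ge-1$. Thus
$$G^{12}_w\ge\sum_t\Pr[\theta=t]\,w_t\Big(xc-1-\frac{\alpha}{1-\alpha}\Big)=x\sum_t\Pr[\theta=t]\,\alpha^{t-1}.$$
An IC policy must therefore have $\theta=\infty$ almost surely, and its cost is $1/(1-\beta)$.

For comparison, use path 1 until its first nonzero cost and path 2 afterwards. This gives
$$V^*\le\Big(x+(1-x)\frac{\beta(1-q)}{1-\beta q}\Big)\Big(c+\frac\beta{1-\beta}\Big).$$
Let $q\to1$ and then $x\to0$. The right side tends to $1/(1-\alpha)$, which proves the lower bound. ∎

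## Appendix C: Proof of Theorem 11

*Essentially parallel networks.* Edges on no route are irrelevant. Edges on all routes cancel in (1) and add a constant $V_0\ge0$ to the cost of every policy. Their reports are independent of the other edges, so they serve only as randomisation.

The remaining edges, grouped by route, form independent paths. If this parallel instance has optimal cost $V_1$, then $V^*=V_0+V_1$. Applying $\kappa$-IRM to it gives total cost at most $V_0+\kappa V_1\le\kappa V^*$.

For the lower bound, no route is contained in another, so each route has an edge of its own. Put the paths of Appendix A on these edges, and give all other edges zero cost.

*Other networks.* Some edge $e$ lies on two distinct routes $P$ and $Q$ and is avoided by a route $U$. We first construct a route $P'$ avoiding $e$ such that $P$ and $P'$ are the only routes in $P\cup P'$.

The edge $e$ divides the vertices of $P$ into an initial part and a final part. Let $v$ be the first vertex of $U$ in the final part, and let $u$ be the last vertex of $U$ before $v$ in the initial part. The segment of $U$ from $u$ to $v$ shares no edge and no interior vertex with $P$. Substituting it for the segment of $P$ from $u$ to $v$ gives the required $P'$. Construct $Q'$ from $Q$ in the same way. Since $P$ is neither $Q$ nor $Q'$, it has an edge outside $Q\cup Q'$.

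Take $w$ and $s$ as in the theorem. Let $m$ be the number of edges, let $\varepsilon\in(0,1)$, and put
$$B=\max\Big\{1,\ \frac{m\,w_{s+1}}{\varepsilon\,w_s}\Big\}.$$
Edge $e$ is bad with probability $\varepsilon$ and good otherwise. All other edges are deterministic, and reports equal costs. Costs vanish outside the following two epochs.

- **Epoch $s$.** Edge $e$ costs $\varepsilon$ if good and $2\varepsilon$ if bad. The other edges of $P\cup P'$ cost 0. All remaining edges cost 1.
- **Epoch $s+1$.** Edge $e$ costs 0 if good and $1/\varepsilon$ if bad. One fixed edge of $Q'\setminus Q$ costs 1, and the other edges of $Q\cup Q'$ cost 0. Edges of $P$ outside $Q\cup Q'$ cost $B$. All remaining edges cost 1.

Take $P$ in epoch $s$, followed by $Q$ if $e$ is good and $Q'$ if it is bad. This shows that $V^*\le3\varepsilon\beta^{s-1}$.

In epoch $s+1$, every route avoiding $e$ costs at least 1, because it is $Q'$ or has an edge outside $Q\cup Q'$. Every route through $e$ has mean cost at least 1, and costs at least 1 when $e$ is bad. In particular, $V^*>0$.

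Let $\pi$ be IC for $w$. Let $p_1,p_2,p_3$ be the probabilities that it recommends $P$, $P'$ and some other route, respectively, in epoch $s$. Each of them bounds the cost from below.

1. Put $z=\Pr[A_{s+1}=P]$. In epoch $s$, route $P$ costs at least $\varepsilon$ more than $P'$. In epoch $s+1$, edges outside $P$ cost at most 1, so $P'$ costs at most $m$ more than $P$. Hence
$$0\ge G_w^{PP'}(\pi)\ge w_s\varepsilon p_1-w_{s+1}mz,$$
and so $Bz\ge p_1$. Since $P$ costs at least $B$ in epoch $s+1$, the expected cost of that epoch is at least $p_1$.
2. If $P'$ is recommended in epoch $s$, the platform enters epoch $s+1$ with no information about $e$. The expected cost of that epoch is therefore at least $p_2$.
3. Any other route has an edge outside $P\cup P'$. The expected cost of epoch $s$ is therefore at least $p_3$.

Since $p_1+p_2+p_3=1$, we obtain $V(\pi)\ge\beta^s/3$. Thus $V(\pi)/V^*\ge\beta/(9\varepsilon)$, which is unbounded as $\varepsilon\to0$. ∎
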